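# On Unequal Exposures and Complex Zeros in Discrete Exponential Family Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts are drawn from $f(x\mid t\theta)=q(x)(t\theta)^x/Z(t\theta)$, where the exposure $t$ is chosen from a compact set $\mathcal T\subset(0,\infty)$ and $\theta$ has an unknown density $g$. We estimate the $m$th derivative of $g$ at an interior point under a local Lipschitz condition of order $\alpha>m$. Suppose the support of $q$ has no gaps and is either finite or such that $q(x+1)/q(x)\to0$. We find the limit of $(\log n)^{\alpha-m}$ times the minimax root mean squared error. It is expressed through the harmonic measure of the points $\zeta/t$, where $\zeta$ is a complex zero of $Z$ and $t\in\mathcal T$. The limit is finite exactly when $Z$ has a zero and $\mathcal T$ has positive logarithmic capacity. Thus any interval of exposures gives the rate $(\log n)^{-(\alpha-m)}$ for the binomial family, but not for the Poisson family. When $q$ decays factorially and $Z$ has a regularly spaced sequence of zeros, we also find the optimal rate for exposures in a shrinking interval.

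*AMS 2020 subject classifications.* Primary 62G05; secondary 62G20, 30C85.

*Key words and phrases.* Mixing density, offset, kernel estimator, exact minimax constant, harmonic measure.

## 1. Introduction

Consider the discrete exponential family

$$f(x\mid\theta)=\frac{q(x)\theta^x}{Z(\theta)},\qquad Z(\theta)=\sum_{x=0}^\infty q(x)\theta^x, \tag{1}$$

where $q\ge0$ is known, $q(0)=1$ and $q(1)>0$. The parameter has an unknown density $g$ on $\Theta=[0,\theta^*]$. Here $\theta^*$ is known, and $\Theta=[0,\infty)$ if $\theta^*=\infty$. Fix $I=[a-\delta,a+\delta]\subset(0,\theta^*)$ and $M,M_0>0$. Write $\alpha=r+s$, with $r\ge 0$ an integer and $0<s\le1$. Let $\mathcal G$ be the class of densities on $\Theta$ with

$$|g^{(r)}(\theta)-g^{(r)}(a)|\le M|\theta-a|^s\quad(\theta\in I),\qquad \sum_{j=0}^r|g^{(j)}(a)|\le M_0. \tag{2}$$

The target is $g^{(m)}(a)$, $0\le m\le r$. We speak of *resolution* $c_n$ when the maximal root mean squared error over $\mathcal G$ is of order $c_n^{m-\alpha}$.

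Zhang (1995) proved that $n$ iid observations from the mixture never give a resolution above $\log n$, whatever $q$ is. His upper bounds, by contrast, deteriorate with the decay of $q$. Under $q(x)B_0B^x(x!)^\beta\ge1$ with $\beta>0$, his kernel estimators have resolution $\log n/\log\log n$ if $\theta^*<\infty$, and $(\log n)^{1-\beta/2}$ if $\theta^*=\infty$ and $\beta<2$. For the binomial family, $g$ is not identifiable at all.

None of these rates changes when $q(x)$ is replaced by $q(x)t^x$, which only rescales $\theta$. We ask whether they survive when $t$ *is not quite the same for all observations*. Suppose that the $i$th unit has a known exposure $T_i\in\mathcal T$, so that $\log T_i$ is an offset in the natural parameter. Given $T_i=t$ and the past, its count $X_i$ has density

$$f(x;t,g)=\int_\Theta f(x\mid t\theta)g(\theta)\,d\theta. \tag{3}$$

For a nonempty compact set $\mathcal T\subset(0,\infty)$, put

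$$\mathcal R_n(\mathcal T)=\inf\ \sup_{g\in\mathcal G}\big\{E_g|\tilde g_n-g^{(m)}(a)|^2\big\}^{1/2}. \tag{4}$$

The infimum is over all estimators and all rules for choosing $T_1,\dots,T_n$, including randomized and sequential ones. Zhang's problem is $\mathcal T=\{1\}$. For the upper bounds we assume

$$q(x+1)\le e_xq(x)\quad\text{for all }x,\qquad e_x\downarrow0. \tag{5}$$

This makes $Z$ entire. It covers the Poisson, binomial and Conway–Maxwell–Poisson families, and every log-concave $q$ with entire $Z$.

It turns out that the decay of $q$ is then no longer the deciding factor. Its place is taken by the complex zeros of $Z$. Let

$$\Sigma=\{\zeta/t:\ Z(\zeta)=0,\ t\in\mathcal T\}.$$

For a closed set $S\subset\mathbb C\setminus\Theta$, let $\omega_S(z)$ be the probability that planar Brownian motion started at $z$ meets $S$ before $\Theta$. Define

$$\Phi(S)=\lim_{y\downarrow0}\omega_S(a+iy)/y,\qquad \kappa=\sup_U U^{(m)}(0). \tag{6}$$

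The supremum is over the *admissible* functions $U$. These are the real finite sums $\sum_j A_j\cos(\xi_jy+\phi_j)$, with all $\xi_j\ge1$, such that $|U^{(r)}(y)-U^{(r)}(0)|\le|y|^s$ on $\mathbb R$. The constant $\kappa\in(0,\infty)$ depends only on $\alpha$ and $m$. Our main result is that, under (5) and for finite or infinite $\theta^*$,

$$\lim_{n\to\infty}(\log n)^{\alpha-m}\,\mathcal R_n(\mathcal T)=M\kappa\left\{\frac{2}{\Phi(\Sigma)}\right\}^{\alpha-m}, \tag{7}$$

with the value $\infty$ if $\Phi(\Sigma)=0$.

Section 2 constructs kernel estimators from the zeros and proves the upper bound in (7). Section 3 proves the lower bound. It follows that, under (5), an interval of exposures, however short, gives resolution $\log n$ whenever $Z$ has a zero. In Section 4 the interval has length $\varepsilon_n\to0$. If $q$ decays like $(x!)^{-\beta}$ and $Z$ has a regularly spaced sequence of zeros, the optimal resolution is $\log n/\log L_n$ for $\theta^*<\infty$, and $(\log n)/L_n^{\beta/2}$ for $\theta^*=\infty$ and $\beta<2$. Here $L_n=\min\{\log(1/\varepsilon_n),\log n\}$. Zhang's two rates are the endpoint $L_n=\log n$ of this transition. The case $\beta\ge2$ is settled under the same conditions.

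For equal exposures, global losses and series estimators were studied by Loh and Zhang (1996, 1997), Hengartner (1997) and Roueff and Rydén (2005). In particular, Hengartner proved that $\log n/\log\log n$ is optimal for Poisson mixtures on a compact interval under integrated squared error. Comte and Genon-Catalot (2015) and Fathallah (2026) let a common Poisson exposure grow with $n$, and Kappus, Liese and Meister (2020) let the number of Rasch items per subject grow. Follmann and Lambert (1991) showed that covariates help to identify finite logistic mixtures. Gaillac and Gautier (2022) obtained rates for linear random coefficient models whose regressors have limited variation. We know of no earlier work that connects the risk with the zeros of $Z$.

Several of our tools are borrowed. Division of an entire function by $\theta-\zeta$ is a standard device in moment problems [Akhiezer (1965)]. The duality between linear estimators and two-point bounds goes back to Donoho and Liu (1991), and Polyanskiy and Wu (2019) combine it with complex analysis. For harmonic measure in analytic continuation, see Trefethen (2020). For exact constants in deconvolution when the bias dominates, see Butucea and Tsybakov (2008).

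We write $\lesssim$ for inequality up to a constant free of $n$ and of the running variables. We put $D_n=\lceil(\log n)^2\rceil$ and $Q_h=\{z:|\Re z-a|\le h,\ |\Im z|\le h\}$, $0<h\le\delta$. The following standard facts will be used [Port and Stone (1978), Ransford (1995), DeVore and Lorentz (1993)].

**(H1)** The function $\omega_S$ increases with $S$ and is harmonic off $S\cup\Theta$. If $S$ is symmetric about the real axis, then $\operatorname{sgn}(\Im z)\,\omega_S(z)$ is harmonic near $a$ by reflection, so $\omega_S(z)/|\Im z|\to\Phi(S)$ as $z\to a$. By Hopf's lemma, $\Phi(S)>0$ if and only if $S$ has positive capacity. The Brownian path stopped at $\Theta$ is compact. Hence $\omega_S$, and with it $\Phi(S)$, is continuous along monotone sequences of such sets with limit $\Sigma$, and along $[0,b]\uparrow[0,\infty)$ in the role of $\Theta$.

**(H2)** (Two-constants theorem.) Let $u$ be subharmonic and bounded above off $S\cup\Theta$, with upper limit at most $0$ at $\Theta$ and at most $A\in\mathbb R$ at $S$. Then $u\le A\omega_S$.

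**(P)** Fix a compact interval. A function analytic and bounded by $A$ in a fixed complex neighborhood of it is uniformly within $O(Ae^{-\gamma D})$ of a polynomial of degree $D$, for some $\gamma>0$. Polynomials of degree $D$ satisfy $\|P'\|_\infty\lesssim D^2\|P\|_\infty$, $\|P\|_\infty\lesssim D\|P\|_2$ and $\|P\|_\infty\lesssim D^2\|P\|_1$.

## 2. Kernels built from the zeros

Assume (5). For $\zeta\in\mathbb C$ and $q(x)>0$, define

$$d_\zeta(x)=\sum_{j\ge1}\zeta^{j-1}\frac{q(x+j)}{q(x)},\qquad\text{so that}\quad |d_\zeta(x)|\le W(|\zeta|):=\sum_{j\ge1}e_0\cdots e_{j-1}|\zeta|^{j-1}<\infty.$$

Since the support of $q$ has no gaps, exchanging the sums gives
$$\sum_xd_\zeta(x)q(x)\theta^x=\frac{Z(\theta)-Z(\zeta)}{\theta-\zeta}.$$
When $Z(\zeta)=0$, the normalizing function cancels:

$$\sum_x t\,d_\zeta(x)f(x\mid t\theta)=\frac1{\theta-\zeta/t}. \tag{8}$$

Thus the Cauchy transform of $g$ has a bounded unbiased estimator at each point of $\Sigma$.

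Let $\mathcal T_n$ be compact subsets of a fixed interval $[t_0,t_1]\subset(0,\infty)$, and draw the $T_i$ independently from a known law $\tau_n$ on $\mathcal T_n$. Call the design *regular* if

$$\max_{\mathcal T_n}|P|\le n^{o(1)}\int|P|\,d\tau_n\quad\text{for all polynomials of degree at most }D_n. \tag{9}$$

By (P), the uniform law on any interval is regular, and so is a density bounded away from zero on a fixed interval. Every compact set carries a regular design. Indeed, take the uniform law on $D_n+1$ Fekete points, whose Lagrange polynomials are bounded by 1 on the set, or on all the points if there are fewer.

Given a finite set $\mathcal Z_n$ of zeros of $Z$, (8) suggests the kernels

$$K_n(x,t)=\Re\sum_{\zeta\in\mathcal Z_n}v_\zeta(t)\,t\,d_\zeta(x),\qquad |v_\zeta(t)|\le n^{\beta_0}. \tag{10}$$

Let $\mathcal S$ be the set of real Schwartz functions whose Fourier transforms vanish off $[-1,1]$. For $k\in\mathcal S$ and every $p$, the Paley–Wiener theorem gives

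$$|k(z)|\lesssim(1+|z|)^{-p}e^{|\Im z|}. \tag{11}$$

**Theorem 1.** *Assume (5) and (9), and fix $0<\beta_1<\beta_0<1/2$, $\phi_0>0$ and $h$. Suppose that $|\arg\zeta|\ge\phi_0$ and $|\zeta|\le n^{o(1)}$ on $\mathcal Z_n$. Let*
$$S_n=\{\zeta/t:\ \zeta\in\mathcal Z_n,\ t\in\mathbb R,\ \operatorname{dist}(t,\mathcal T_n)\le1/n\},$$
*and let $c_n\ge1$ satisfy*

$$c_n|\Im z|\le\beta_1(\log n)\,\omega_{S_n}(z),\qquad z\in Q_h. \tag{12}$$

*Then for each $k\in\mathcal S$ there are kernels (10) such that, for every $p$,*

$$\sup_{\theta\in\Theta}\big|E\{K_n(X,T)\mid\theta\}-k(c_n(\theta-a))\big|=O(c_n^{-p}). \tag{13}$$

**Remark.** The weights $v_\zeta$ may be any that minimize the left side of (13) to within $e^{-c_n}$. This is a convex problem that does not involve the data.

For the proof, put

$$w(z)=\left\{\frac{-z}{1-z/\theta^*}\right\}^{1/2},\qquad \rho(z)=(1-z/\theta^*)\,w(z),\qquad \nu^\sharp(z)=\int\frac{d\nu(\theta)}{\theta-z}, \tag{14}$$

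with $z/\infty=0$. The principal branch $w$ maps $\mathbb C\setminus\Theta$ one-to-one into the right half-plane.

**Lemma 1.** *Let $\nu$ be a real signed measure on $\Theta$ with total variation $\|\nu\|\le1$. If $|\rho\nu^\sharp|\le\eta\le1$ on a compact set $S\subset\mathbb C\setminus\Theta$, then $|\nu^\sharp(z)|\lesssim|\Im z|^{-2}\eta^{\omega_S(z)}$ on $Q_h\setminus\Theta$. The constant is free of $\nu$, $S$ and $\eta$.*

The lemmas are proved at the end of the section.

**Proof of Theorem 1.** Write $c=c_n$. By (8), the conditional means of the kernels (10) form a convex subset of $C_0(\Theta)$. By the Hahn–Banach theorem, the distance from $k(c(\cdot-a))$ to this subset is

$$\sup_{\|\nu\|\le1}\Big\{\int k(c(\theta-a))\,d\nu(\theta)-n^{\beta_0}\sum_{\zeta\in\mathcal Z_n}\int|\nu^\sharp(\zeta/t)|\,d\tau_n(t)\Big\}.$$

It therefore suffices to show that $\int k(c(\theta-a))\,d\nu=O(c^{-p})$, uniformly over those $\nu$ for which each integral in the sum is at most $\|k\|_\infty n^{-\beta_0}$.

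Because $|\arg\zeta|\ge\phi_0$, the functions
$$t\mapsto\nu^\sharp(\zeta/t)=\int \frac{t}{t\theta-\zeta}\,d\nu(\theta)$$
are analytic and uniformly bounded in a fixed complex neighborhood of $[t_0,t_1]$. By (P) and (9), they are at most $n^{-\beta_0+o(1)}$ in modulus on $\mathcal T_n$. Their derivatives are bounded, so the same holds within $1/n$ of $\mathcal T_n$. Since $|\rho|\le n^{o(1)}$ on $S_n$, we get $|\rho\nu^\sharp|\le n^{-\beta_1}$ on $S_n$ for large $n$. Lemma 1 and (12) now give

$$|\nu^\sharp(z)|\lesssim|\Im z|^{-2}e^{-c|\Im z|},\qquad z\in Q_h\setminus\Theta.$$

For a positive integer $p$, let
$$H(z)=\big\{1-((z-a)/h)^{2p}\big\}^2\,k(c(z-a)).$$
By (11), $H(\theta)1\{|\theta-a|<h\}$ is within $O(c^{-p})$ of $k(c(\theta-a))$ on $\Theta$. Since $H$ has double zeros at $a\pm h$, (11) also gives $|H(z)|\lesssim c^{-p}|\Im z|^2e^{c|\Im z|}$ on $\partial Q_h$. By Cauchy's formula and Fubini's theorem,

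$$\Big|\int_{|\theta-a|<h}H\,d\nu\Big|=\frac1{2\pi}\Big|\oint_{\partial Q_h}H(z)\nu^\sharp(z)\,dz\Big|=O(c^{-p}).\qquad\square$$

We turn to the estimation of $g^{(m)}(a)$. Let $\mathcal K$ consist of the $k\in\mathcal S$ with $\int kP=P^{(m)}(0)$ for all polynomials $P$ of degree at most $r$. Let $\mathcal I$ denote integration from 0, and set
$$b(k)=\sup\Big\{\int k\,\mathcal I^rv:\ |v(y)|\le|y|^s\Big\}.$$
For $k\in\mathcal K$ and the kernels of Theorem 1, define

$$\hat g_n=\frac{c_n^{m+1}}{n}\sum_{i=1}^nK_n(X_i,T_i). \tag{15}$$

To bound its bias, let $v(y)=g^{(r)}(a+y/c_n)-g^{(r)}(a)$ for $|y|\le c_n\delta$, and $v(y)=0$ otherwise. Then $|v(y)|\le Mc_n^{-s}|y|^s$. For $|y|\le c_n\delta$, the function $g(a+y/c_n)$ equals its Taylor polynomial of degree $r$ plus $c_n^{-r}\mathcal I^rv(y)$. By (2) and (11), the region $|y|>c_n\delta$ contributes $O(c_n^{-p})$ for every $p$. Thus (13) gives
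$$E_g\hat g_n=g^{(m)}(a)+c_n^{m-r}\int k\,\mathcal I^rv+O(c_n^{-p}).$$
Bounding the variance by (10), we obtain, uniformly over $\mathcal G$,

$$\big\{E_g|\hat g_n-g^{(m)}(a)|^2\big\}^{1/2}\le \{Mb(k)+O(c_n^{-1})\}\,c_n^{m-\alpha}+t_1c_n^{m+1}n^{\beta_0-1/2}\sum_{\zeta\in\mathcal Z_n}W(|\zeta|). \tag{16}$$

**Lemma 2.** *We have $0<\kappa<\infty$ and $\inf_{k\in\mathcal K}b(k)\le\kappa$.*

**Theorem 2.** *Assume (5) and $\Phi(\Sigma)>0$, and take any regular design on $\mathcal T$. For each $\varepsilon>0$ there are estimators (15) with*

$$\limsup_{n\to\infty}\,(\log n)^{\alpha-m}\sup_{g\in\mathcal G}\big\{E_g|\hat g_n-g^{(m)}(a)|^2\big\}^{1/2}\le M\kappa\{2/\Phi(\Sigma)\}^{\alpha-m}+\varepsilon.$$

**Proof.** Let $0<\Phi'<\Phi(\Sigma)$. By (H1), there is a finite set $\mathcal Z$ of zeros, closed under conjugation, for which $S=\{\zeta/t:\zeta\in\mathcal Z,\ t\in\mathcal T\}$ has $\Phi(S)>\Phi'$. Then $\omega_S(z)\ge\Phi'|\Im z|$ on $Q_h$ for small $h$. Since $Z$ has no zeros on $[0,\infty)$, Theorem 1 applies with $\mathcal Z_n=\mathcal Z$ and $c_n=\beta_1\Phi'\log n$. The last term of (16) is polynomially small in $n$. Now take $\beta_1$ close to $1/2$, $\Phi'$ close to $\Phi(\Sigma)$, and $k$ from Lemma 2. $\square$

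**Proof of Lemma 1.** For $\theta\in\Theta$ and $z\notin\Theta$, the quantity
$$\frac{\theta-z}{\rho(z)}=\frac{\theta}{w(z)}+(1-\theta/\theta^*)\,w(z)$$
has positive real part. So if $\nu=\nu_+-\nu_-$ is the Jordan decomposition, the functions $A_\pm=\rho\nu_\pm^\sharp$ have nonnegative real part. Hence $|1+A_\pm|^2\ge1+|A_\pm|^2$. By the Cauchy–Schwarz inequality,

$$\Psi=\frac{A_+-A_-}{(1+A_+)(1+A_-)}\qquad\text{satisfies}\qquad|\Psi|\le\min\{1,|\rho\nu^\sharp|\}.$$

Applying (H2) to $\log|\Psi|$ gives $|\Psi|\le\eta^{\omega_S}$. On $Q_h\setminus\Theta$, $|\rho|$ is bounded away from 0 and $\infty$, and $|1+A_\pm|\lesssim1/|\Im z|$. The result follows. $\square$

**Proof of Lemma 2.** A small multiple of $\cos(y-m\pi/2)$ is admissible, so $\kappa>0$. The set $\mathcal K$ is nonempty, since its moment conditions only prescribe derivatives of the Fourier transform at 0. Fix $k_1\in\mathcal K$. By Fubini's theorem, $\int k_1\mathcal I^rv=\int\ell v$ for a bounded, rapidly decreasing function $\ell$.

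Let $U$ be a real trigonometric sum with all frequencies at least 1, and put $\Delta U=U^{(r)}-U^{(r)}(0)$. Then $\int k_1U=0$, that is,
$$\int\ell\,\Delta U=-U^{(m)}(0).$$
In particular, $\kappa\le b(k_1)<\infty$.

Put $\sigma(y)=\operatorname{sgn}(y)|y|^s$. Each $\Delta U/\sigma$ extends to an element of $C_0(\mathbb R)$, and on the space of these elements the functional $\Delta U/\sigma\mapsto\int\ell\,\Delta U$ has norm $\kappa$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\lambda$ with $\|\lambda\|=\kappa$. Let $\mu=\ell\sigma\,dy-\lambda$, and define

$$\Lambda(\xi)=\int\frac{e^{i\xi y}-1}{\sigma(y)}\,d\mu(y),$$

with the integrand extended by continuity at $y=0$. Then $\Lambda$ is continuous, and it vanishes at $\xi=0$ and for $|\xi|\ge1$.

Let $F$ be the inverse Fourier transform of $\Lambda$. It is real, and it and all its derivatives are bounded. Fubini's theorem gives $\int F\varphi=\int(\varphi/\sigma)\,d\mu$ for $\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$. So $\mu=F\sigma\,dy$ off the origin. Consequently,

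$$\int|F|(1+|y|^s)\,dy<\infty,\qquad\int F=\Lambda(0)=0,\qquad\int|\ell-F|\,|y|^s\,dy\le\kappa.$$

Take $\chi\in\mathcal S$ with $\chi(0)=1$ and $\int\chi\ne0$. Let $F_\varepsilon(y)=F(y)\chi(\varepsilon y)-A_\varepsilon\chi(y)$, where $A_\varepsilon$ is chosen so that $\int F_\varepsilon=0$. As $\varepsilon\to0$, we have $A_\varepsilon\to0$ and $F_\varepsilon\to F$ in $L^1(|y|^sdy)$.

The Schwartz function $k_\varepsilon=k_1-(-1)^rF_\varepsilon^{(r)}$ has the same moments as $k_1$ up to order $r$. Its spectrum lies in $[-1-\varepsilon,1+\varepsilon]$, and
$$b(k_\varepsilon)=\int|\ell-F_\varepsilon||y|^s\,dy\le\kappa+o(1).$$
With $\gamma=1/(1+\varepsilon)$, the function $k(y)=\gamma^{m+1}k_\varepsilon(\gamma y)$ belongs to $\mathcal K$, and $b(k)=\gamma^{m-\alpha}b(k_\varepsilon)$. $\square$

## 3. Lower bounds for the minimax risk

We now show that no estimator and no design, sequential or not, improves on Theorem 2.

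**Theorem 3.** *If $Z$ is entire, then*
$$\liminf_{n\to\infty}(\log n)^{\alpha-m}\mathcal R_n(\mathcal T)\ge M\kappa\{2/\Phi(\Sigma)\}^{\alpha-m}.$$

The set $\Sigma$ is a countable union of Möbius images of $\mathcal T$. Theorems 2 and 3 and (H1) therefore give the following.

**Corollary 1.** *Under (5), the limit (7) holds. The optimal resolution is $\log n$ if and only if $Z$ has a complex zero and $\mathcal T$ has positive logarithmic capacity. In that case, for each $\varepsilon>0$, any regular design comes within $\varepsilon$ of the limit.*

**Remark.** Suppose also that $q(x)\le B^x(x!)^{-\beta}$ for some $\beta>0$. Then $Z$ has order at most $1/\beta$. By Hadamard's theorem, it has no zeros only if $\log Z$ is a polynomial of degree at most $1/\beta$. Hence, among the families of this kind with $\beta>1/2$, *the Poisson family is the only one* for which an interval of exposures fails to give resolution $\log n$. Truncating it, or changing one of its coefficients $q(x)$ to another positive value, raises the resolution to $\log n$.

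**Examples.** Let $\theta^*=\infty$ and $\mathcal T=[t_0,t_1]$ with $t_0<t_1$.

For the binomial family, $Z(z)=(1+z)^N$ and $\Sigma=[-1/t_0,-1/t_1]$. The Schwarz–Christoffel integral of $\{z(1+t_0z)(1+t_1z)\}^{-1/2}$ maps the upper half-plane onto a rectangle, on which $\omega_\Sigma$ is linear. This gives

$$\Phi(\Sigma)=\frac{\sqrt{t_1}}{2\,\mathbf K(\sqrt{t_0/t_1})\,\sqrt{a(1+t_0a)(1+t_1a)}},$$

where $\mathbf K$ is the complete elliptic integral as a function of the modulus. The number $N$ does not appear. Thus one trial per unit gives asymptotically the same minimax risk as any fixed number of trials.

The weights $q(x)=1/(2x)!$ lie on the boundary $\beta=2$ excluded by Zhang (1995, Theorem 4). Here $Z(z)=\cosh\sqrt z$, with zeros $-\pi^2(j-\frac12)^2$, $j\ge1$. If $t_1\ge9t_0$, then $\Sigma=(-\infty,-l\,]$ with $l=\pi^2/(4t_1)$, and $\Phi(\Sigma)=1/\{\pi\sqrt{a(a+l)}\}$.

The proof of Theorem 3 rests on the two-point bound. If $g_\pm\in\mathcal G$, and the total variation distance between the two laws of the data tends to zero uniformly over designs, then

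$$\mathcal R_n\ge\big(\tfrac12-o(1)\big)\,|g_+^{(m)}(a)-g_-^{(m)}(a)|. \tag{17}$$

Fix a density $g_0$ that is constant on $I$, with $g_0(a)\le M_0/2$ and $g_0(\theta)\gtrsim(1+\theta)^{-2}$ on $\Theta$. Like Zhang (1995), we perturb it by a localized oscillation. We then add a very small polynomial that makes the perturbation statistically invisible.

**Proof of Theorem 3.** By (H1) we may assume $\theta^*<\infty$, since the class for $[0,\infty)$ contains the class for each $[0,b]$ with $b>a+\delta$. Fix $\Phi'>\Phi(\Sigma)$, $\beta_0>1/2$, $\varepsilon\in(0,1)$ and an admissible $U$. By (H1), for large $j$ the set

$$S=\{z:\operatorname{dist}(z,\Sigma)\le1/j\}\cup\{z:|z|\ge j\}$$

misses $\Theta$ and has $\Phi(S)<\Phi'$. Put $\Omega=\mathbb C\setminus S$, and choose $h$ so that $Q_h\subset\Omega$ and $\omega_S(z)\le\Phi'|\Im z|$ on $Q_h$. Define

$$c=\frac{\beta_0\Phi'\log n}{1-\varepsilon},\qquad u_0(\theta)=U(c(\theta-a))\exp\Big\{-\frac{\varepsilon c(\theta-a)^2}{2h}\Big\}.$$

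Let $\eta>0$ be the constant with $e^{-\varepsilon hc/2}=n^{-2\eta}$.

Let $t_0=\min\mathcal T$, and let $Y$ be the Banach space $C(\mathcal T;\ell^2)$. For $z\notin\Sigma$, define $F(z)\in Y$ by

$$F(z)(t)=\Big(\frac{f(x\mid tz)}{\{q(x)(t_0a)^x\}^{1/2}}\Big)_{x:\,q(x)>0}.$$

Its squared norm is $\max_t Z(|tz|^2/(t_0a))/|Z(tz)|^2$. The map $F$ is analytic off $\Sigma$, and so it is bounded on $\overline\Omega$.

*Step 1. For large $n$ there is a real polynomial $P$ of degree at most $D_n$ with*

$$\|P\|_{L^2(\Theta)}\le n^{-\eta},\qquad\Big\|\int_\Theta F\,(u_0-P)\,d\theta\Big\|_Y\le n^{-\beta_0}. \tag{18}$$

Suppose not. Then $\int Fu_0$ lies outside a convex set with nonempty interior, and a functional $y^*\ne0$ separates them. Put $\psi(z)=\frac12\{y^*F(z)+\overline{y^*F(\bar z)}\}$, and let $\Pi$ be the projection of $L^2(\Theta)$ onto polynomials of degree at most $D_n$. After rescaling $y^*$, the separation reads

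$$\int_\Theta\psi u_0\ \ge\ n^{-\eta}\|\Pi\psi\|_2+n^{-\beta_0}\|y^*\|\ =\ n^{-\eta}. \tag{19}$$

Thus $\|\Pi\psi\|_2\le1$, and $|\psi|\lesssim n^{\beta_0}$ on $\overline\Omega$. By (P), $\psi$ is uniformly within 1 of a polynomial of degree $D_n$ on $\Theta$. That polynomial equals its own projection, so it has bounded $L^2$ norm. Using (P) again, $|\psi|\lesssim D_n$ on $\Theta$. Now (H2) yields

$$|\psi(z)|\lesssim D_n\,n^{\beta_0\omega_S(z)}\le D_n\,e^{(1-\varepsilon)c|\Im z|},\qquad z\in Q_h.$$

Write $U$ as a sum of exponentials $e^{i\xi y}$ with $|\xi|\ge1$. For $\xi\ge1$, move the integral over $[a-h,a+h]$ to the upper half of $\partial Q_h$. At a point $z=a+x+iy$ of that path, the integrand is at most a multiple of

$$D_n\exp\Big\{-\varepsilon cy-\frac{\varepsilon c(x^2-y^2)}{2h}\Big\}\le D_n\exp\Big\{-\frac{\varepsilon c}2\Big(y+\frac{x^2}h\Big)\Big\}\le D_nn^{-2\eta}.$$

For $\xi\le-1$, use the lower half. On the rest of $\Theta$ we have $|u_0|\lesssim n^{-2\eta}$. Hence $\int\psi u_0=O(D_nn^{-2\eta})$, which contradicts (19).

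*Step 2. The two densities.* Since $\sum_xf(x\mid t\theta)=1$, (18) and the Cauchy–Schwarz inequality give $\int(u_0-P)=O(n^{-\beta_0})$. Subtract a constant from $u_0-P$ to obtain $u$ with $\int u=0$ and $\|\int Fu\|_Y=O(n^{-\beta_0})$. Set

$$g_\pm=g_0\pm(1-\varepsilon)Mc^{-\alpha}u.$$

By (P), the polynomial $u-u_0$ and its first $r+1$ derivatives tend to zero uniformly on $\Theta$. Next consider
$$V(y)=u_0(a+y/c)-U(y)=U(y)\{e^{-\varepsilon y^2/(2hc)}-1\}.$$
Here $V^{(r)}$ is bounded on $\mathbb R$ uniformly in $n$, and every derivative of $V$ tends to zero locally uniformly. Treating bounded and large $|y|$ separately, we find
$$\sup_{y\neq0}\frac{|V^{(r)}(y)-V^{(r)}(0)|}{|y|^s}\to0.$$
Therefore $|u^{(r)}(\theta)-u^{(r)}(a)|\le(1+o(1))c^\alpha|\theta-a|^s$ on $I$. Also, $c^{-\alpha}u^{(j)}\to0$ uniformly for $j\le r$. So for large $n$ we have $g_\pm\in\mathcal G$, $g_\pm\ge g_0/2$, and

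$$g_+^{(m)}(a)-g_-^{(m)}(a)=2(1-\varepsilon)Mc^{m-\alpha}\{U^{(m)}(0)+o(1)\}.$$

*Step 3. The distance between the laws.* Integrating over $[a,a+\delta]$ shows that $f(x;t,g_-)\gtrsim q(x)(t_0a)^x$. So the $\chi^2$ divergence between $f(\cdot;t,g_+)$ and $f(\cdot;t,g_-)$ is $O(n^{-2\beta_0})$, uniformly in $t\in\mathcal T$. By the chain rule, the Kullback–Leibler divergence for the whole sample is $O(n^{1-2\beta_0})=o(1)$ under every design.

Apply (17). Then let $\varepsilon\downarrow0$, $\beta_0\downarrow1/2$, $\Phi'\downarrow\Phi(\Sigma)$ and $U^{(m)}(0)\uparrow\kappa$. $\square$

## 4. The case of nearly equal exposures

By Corollary 1, the optimal rate can jump as soon as $\mathcal T$ opens from a point into an interval. To examine the jump, let $\mathcal T_n=[1,1+\varepsilon_n]$ with $0\le\varepsilon_n\to0$. Put $L=L_n=\min\{\log(1/\varepsilon_n),\log n\}$ and

$$\Phi_n=\frac1{\log L}\quad(\theta^*<\infty),\qquad\qquad\Phi_n=\frac1L\sum_{1\le j\le L}j^{-\beta/2}\quad(\theta^*=\infty). \tag{20}$$

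We use two conditions, with $\beta,B,B',\phi_0>0$:

$$q(x+1)\le B(x+1)^{-\beta}q(x)\quad\text{for all }x, \tag{21}$$

$$Z\text{ has zeros }\zeta_1,\zeta_2,\dots\text{ with }|\zeta_j|^{1/\beta}=B'j+O(1)\text{ and }|\arg\zeta_j|\ge\phi_0. \tag{22}$$

There may be other zeros as well. Condition (21) implies

$$\log Z(R)\lesssim R^{1/\beta},\qquad R\ge1, \tag{23}$$

and the same bound for $\log W(R)$.

Both conditions hold with $\beta=1$ for the shifted zero-truncated Poisson family $q(x)=1/(x+1)!$, where $\zeta_j=2\pi ij$. They hold with $\beta=2$ for $q(x)=1/(x!)^2$ and $q(x)=1/(2x)!$. They also hold for $q(x)=1/\Gamma(\beta x+1)$ with any $\beta\ne1$, by the classical asymptotics of the zeros of the Mittag-Leffler function [Popov and Sedletskii (2013)].

**Theorem 4.** *Under (21) and (22), $\mathcal R_n(\mathcal T_n)\lesssim(\Phi_n\log n)^{m-\alpha}$. The bound is attained with exposures uniform on $\mathcal T_n$.*

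**Theorem 5.** *Under (23), $\mathcal R_n(\mathcal T_n)\gtrsim(\Phi_n\log n)^{m-\alpha}$. If in addition $Z$ has no zeros, the same bound holds for every fixed compact $\mathcal T\subset(0,\infty)$, with $L=\log n$ in (20).*

**Corollary 2.** *Under (21) and (22), the optimal resolution for $\mathcal T_n$ is*

$$c_n=\begin{cases}\log n/\log L_n,&\theta^*<\infty,\\ (\log n)/L_n^{\beta/2},&\theta^*=\infty,\ \beta<2,\\ (\log n)(\log L_n)/L_n,&\theta^*=\infty,\ \beta=2,\\ (\log n)/L_n,&\theta^*=\infty,\ \beta>2.\end{cases}$$

**Remark.** For $\varepsilon_n=0$, the first two lines are the rates in Corollaries 1 and 2 of Zhang (1995). The threshold $\beta=2$ is where $\sum|\zeta_j|^{-1/2}$ begins to converge. In the last line, consistent estimation is possible exactly when $\varepsilon_n=n^{-o(1)}$.

Very little variation is needed for a large gain. For the zero-truncated Poisson family with $\theta^*=\infty$, the width $\varepsilon_n=1/\log n$ raises the resolution from $\sqrt{\log n}$ to $\log n/\sqrt{\log\log n}$.

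On the other hand, let $\log Z$ be a polynomial of degree $d$, and suppose Zhang's lower bound on $q$ holds with $\beta=1/d$. This covers the Poisson and Hermite families. The second part of Theorem 5 then shows that no fixed compact set of exposures improves on his rates.

**Proof of Theorem 4.** Passing to a subsequence, we may assume $|\zeta_{j+1}|^{1/\beta}-|\zeta_j|^{1/\beta}\asymp1$. Take $\mathcal Z_n=\{\zeta_1,\dots,\zeta_J\}$, where $J=\lfloor\gamma L/\log L\rfloor$ if $\theta^*<\infty$ and $J=\lfloor\gamma L\rfloor$ if $\theta^*=\infty$. Choose $\gamma\in(0,1)$ so small that $\sum_{j\le J}W(|\zeta_j|)\le n^{1/8}$ for large $n$.

The set $S_n$ of Theorem 1 contains the union $S$ of the segments $\{\zeta_j/t:1\le t\le1+e^{-L}\}$, $j\le J$. We bound $\omega_S$ from below by a Green potential. With $w$ as in (14), put

$$G(z,\zeta)=\log\left|\frac{w(z)+\overline{w(\zeta)}}{w(z)-w(\zeta)}\right|,\qquad u(z)=\sum_{j\le J}e^L\int_1^{1+e^{-L}}G(z,\zeta_j/t)\,dt.$$

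The function $u$ is bounded, continuous and harmonic off $S\cup\Theta$, and it vanishes at $\Theta$. By (H2), $u\le\omega_S\max_Su$.

We first bound $\max_Su$. The identity

$$w(z)^2-w(\zeta)^2=\frac{\zeta-z}{(1-z/\theta^*)(1-\zeta/\theta^*)} \tag{24}$$

gives
$$e^{G(z,\zeta)}\le\frac{(|w(z)|+|w(\zeta)|)^2\,|1-z/\theta^*|\,|1-\zeta/\theta^*|}{|z-\zeta|}.$$
For $z,\zeta\in S$, this is at most a multiple of $|z\zeta|/|z-\zeta|$ if $\theta^*<\infty$, and of $\max(|z|,|\zeta|)/|z-\zeta|$ if $\theta^*=\infty$. Hence

$$G(z,\zeta)\le A_J+\log\Big(1+\frac1{\big|\log|z/\zeta|\big|}\Big),$$

where $A_J=O(\log J)$ in the first case and $A_J=O(1)$ in the second.

Let $z$ lie on the $i$th segment. The average of the logarithmic term over that segment is at most $L+O(1)$. On the $j$th segment, $j\neq i$, we have $|\log|z/\zeta||\gtrsim|i-j|/J$, because $e^{-L}=o(1/J)$. The logarithmic terms with $j\ne i$ therefore sum to $O(J)$. Thus $\max_Su\lesssim L+JA_J\lesssim L$.

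Next let $z\in Q_\delta$. Since $\log(1+x)\ge x/(1+x)$,

$$G(z,\zeta)\ge\frac{2\,\Re w(z)\,\Re w(\zeta)}{|w(z)+\overline{w(\zeta)}|^2}.$$

Here $\Re w(z)\gtrsim|\Im z|$ and $|w(z)|\lesssim1$. If $\theta^*<\infty$, then $w(\zeta)$ stays in a compact subset of the open right half-plane for $\zeta\in S$, and so $G(z,\zeta)\gtrsim|\Im z|$. If $\theta^*=\infty$, then $\Re w(\zeta)\asymp|w(\zeta)|\asymp j^{\beta/2}$ on the $j$th segment, and so $G(z,\zeta)\gtrsim j^{-\beta/2}|\Im z|$.

In both cases, $\omega_S(z)\gtrsim u(z)/L\gtrsim\Phi_n|\Im z|$. So (12) holds with $\beta_1=1/5$ and $c_n$ a small multiple of $\Phi_n\log n$. Now apply (16) with $\beta_0=1/4$. For those $n$ with $c_n<1$, use the estimator 0, whose error is at most $M_0$. $\square$

**Proof of Theorem 5.** We prove both parts together, with all exposures in a fixed interval $[t_0,t_1]$. If $\theta^*<\infty$, set $b=\theta^*$, $R=L^{\beta/2}$ and $K=\lceil L/\log L\rceil$. If $\theta^*=\infty$, set $b=R=L^\beta$ and $K=\lceil L\rceil$. Define $w$ by (14) with $b$ in place of $\theta^*$, so that $w(\infty)=\sqrt b$. For $\zeta\notin[0,b]$, including $\zeta=\infty$, put

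$$B_\zeta(z)=\frac{w(z)-w(\zeta)}{w(z)+\overline{w(\zeta)}}.$$

This function is analytic and bounded by 1 off $[0,b]$. It vanishes at $\zeta$ and has modulus 1 on both sides of $[0,b]$.

Let $z_1,\dots,z_N$ be all the zeros of $Z$ in $|z|\le4t_1R$, listed with multiplicity in order of modulus. By Jensen's formula and (23), $N\lesssim R^{1/\beta}$ and $|z_j|\gtrsim j^\beta$. Define

$$\Pi_t=\prod_{j\le N}B_{z_j/t},\qquad H_0=B_{-1}^{\,\iota}\big(B_\infty^{K}B_{-1}^{\lceil L\Phi_n\rceil}\big)^\lambda,\qquad H=H_0\Pi_1^\lambda,\qquad\lambda=\lceil A(\log n)/L\rceil.$$

The constant $A\ge2$ and the index $\iota\in\{0,1\}$ are chosen below. Implied constants in Steps 1 and 2 do not depend on them. The functions $\Pi_t$, $H_0$ and $H$ all commute with conjugation.

Write $H(\theta+i0)=e^{i\varphi(\theta)}$. Let $u(\theta)=(1+\theta)^{-2}\sin\varphi(\theta)$ on $[0,b]$, and $u=0$ beyond $b$.

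*Step 1. For large $A$, and uniformly over the permitted exposures $t$,*

$$\sum_x\Big|\int f(x\mid t\theta)u(\theta)\,d\theta\Big|\le n^{-2}. \tag{25}$$

We first show that $|\Pi_1-\Pi_t|\le e^{-L/2}$. If $Z$ has no zeros, both products equal 1. Otherwise $0\le t-1\le e^{-L}$.

If $Z(\varrho e^{i\phi})=0$, then $Z(\varrho)\le|\phi|\varrho Z'(\varrho)$, because the coefficients of $Z$ are nonnegative. The function $v\mapsto\log Z(e^v)$ is convex and nonnegative, so $\varrho Z'(\varrho)/Z(\varrho)\le\log Z(e\varrho)$. Hence $|\arg z_j|\gtrsim1/L$.

Thus $\Re w>0$ on a disc about $z_j$ with radius of order $|z_j|/L$. Carathéodory's inequality gives $|w(z_j/t)-w(z_j)|\lesssim Le^{-L}\,\Re w(z_j)$. Direct subtraction shows that
$$|B_\zeta-B_{\zeta'}|\le\frac{2|w(\zeta)-w(\zeta')|}{\Re w(\zeta)}.$$
So $|\Pi_1-\Pi_t|\lesssim L^2e^{-L}$, which proves the claim for large $n$.

Now split $H=H_1+H_2$, where $H_1=H_0(\Pi_1-\Pi_t)^\lambda$. The contribution of $H_1$ to (25) is at most $e^{-\lambda L/2}$. The remainder $H_2$ is $H_0\Pi_t$ times a polynomial in $\Pi_1$ and $\Pi_t$. Hence $f(x\mid tz)H_2(z)/(1+z)^2$ has no poles in $\{|tz|\le4t_1R\}\setminus[0,b]$.

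By Cartan's minimum modulus estimate [Levin (1964), Chapter I, Theorem 11] and (23), there is $R'\in[2t_1R,4t_1R]$ such that $\log|Z(z)|\ge-O(L)$ on $|z|=R'$. On the circle $|tz|=R'$ we then have
$$\sum_x|f(x\mid tz)|=\frac{Z(R')}{|Z(tz)|}\le e^{O(L)}.$$
On the same circle, Schwarz's lemma gives $|B_\infty|\le b/(2R)$, so that $|H_2|\le2e^{-\gamma\lambda L}$ for a fixed $\gamma>0$.

The jump of $H_2$ across $[0,b]$ is $2i\,\Im H_2(\theta+i0)$. Deforming the contour from the slit to the circle bounds the contribution of $H_2$ by $e^{O(L)-\gamma\lambda L}$. Since $\lambda L\ge A\log n\ge AL$, (25) follows.

*Step 2. The size of $u$ near $a$.* On $I$ we have $w(\theta+i0)=-iv(\theta)$, where $v=\{\theta/(1-\theta/b)\}^{1/2}$. Here $v\asymp1$, $v'\asymp1$, and the higher derivatives of $v$ are bounded. Up to a constant, the phase of $B_\zeta$ is $2\arg(w(\zeta)+iv)$. Its derivative is
$$\frac{2v'\,\Re w(\zeta)}{|w(\zeta)+iv|^2}>0.$$

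The points $z_j$, $-1$ and $\infty$ stay away from $I$. So (24) gives $|w(\zeta)+iv|\gtrsim1+|w(\zeta)|$ for each of them. It follows that the derivatives of order $1,\dots,r+1$ of the phase of $B_\zeta$ are $O(1/(1+|w(\zeta)|))$ on $I$.

If $\theta^*<\infty$, then $H$ has $O(\lambda L/\log L)$ factors. If $\theta^*=\infty$, then $|w(z_j)|\gtrsim j^{\beta/2}$, $N\lesssim L$ and $w(\infty)=L^{\beta/2}$. Put $c=\lambda L\Phi_n$, and note that $c\ge A$. In both cases,

$$|\varphi^{(k)}|\lesssim c\ \text{ on }I\quad(1\le k\le r+1),\qquad\varphi'(a)\gtrsim c.$$

The lower bound comes from the factors $B_{-1}$ alone, since all the phases increase.

The phase of $B_{-1}$ at $a$ stays away from $\pi\mathbb Z$. So one of the two choices of $\iota$ gives $|\sin(\varphi(a)+m\pi/2)|\gtrsim1$. Differentiating,
$$u^{(m)}(a)=(1+a)^{-2}\varphi'(a)^m\sin(\varphi(a)+m\pi/2)+O(c^{m-1}).$$
For large $A$ we conclude that $|u^{(m)}(a)|\gtrsim c^m$. Moreover, $|u^{(k)}|\lesssim c^k$ on $I$ for $k\le r+1$. This implies $|u^{(r)}(\theta)-u^{(r)}(a)|\lesssim c^\alpha|\theta-a|^s$ on $I$.

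*Step 3. Conclusion.* Fix $A$, so that $c\asymp\Phi_n\log n$. By (25), $|\int u|\le n^{-2}$. For a small fixed $\gamma'>0$, the densities

$$g_\pm=g_0\pm\gamma'c^{-\alpha}\Big(u-g_0\int u\Big)$$

belong to $\mathcal G$, and $|g_+^{(m)}(a)-g_-^{(m)}(a)|\gtrsim c^{m-\alpha}$. By (25), the total variation distance for one observation is $O(n^{-2})$, uniformly in $t$. Coupling the observations one at a time shows that it is $O(1/n)$ for the whole sample under any design. The theorem follows from (17). $\square$
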